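\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}

\title{\bf Learning Outcome Weights from a Clinician Who Is Also Learning: Minimax Rates without Positivity or a Choice Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individualized dosing trades efficacy against toxicity, and the weight governing this trade-off can be estimated from the doses that clinicians give. Existing estimators assume a specified model of noisy choice built on the true dose-response curves, together with positivity. We replace both assumptions by the requirement that the clinician can learn: whichever member of a model class is true, her regret over $n$ patients exceeds $R$ with probability at most $\delta$. Her method and her assignment probabilities are unknown. We retain ignorability and assume regular sub-Gaussian outcomes and strongly concave, conflicting curves with interior optimal doses. For every convex, totally bounded class, the pseudo-likelihood of Wang and Wang (2024), although misspecified, recovers arbitrary patient-specific weights with in-sample squared error $O(R/n)$ when $\log(1/\delta)$ lies between a multiple of the critical metric entropy and $R^2/n$. In a Gaussian partially linear model with a $\sigma$-smooth baseline in $p$ covariates, and for $\log n\le\log(1/\delta)\lesssim R^2/n$, we show that the minimax squared error is of exact order
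\[
\min\Big\{1,\ \frac Rn+\frac{R}{\{\log(1/\delta)\}^{1+2\sigma/p}}\Big\}.
\]
For Gaussian outcomes, no covariates, nonparametric curves in the interior of the class, and a bound $R\gtrsim\sqrt{n\log n}$ on expected regret only, the minimax error is $\min\{1,R^{3/2}/n\}$ up to logarithmic factors. There the weight is always revealed below regret $n^{2/3}$ and can be completely hidden above it.
\end{abstract}

\section{Introduction}

An individualized treatment regime can be optimized only after its objective has been fixed. When a higher dose improves one outcome and worsens another, the objective depends on a weight, which may differ between patients. The weight can be elicited by questionnaire \citep{butler}. When no questionnaire is available, it has to be inferred from recorded decisions, as in inverse reinforcement learning \citep{ng}.

\citet{luckett} infer it by assuming that clinicians choose the better of two treatments with a logistic probability. For continuous doses, \citet{wang} assume that the dose density is proportional to the exponential of the true composite outcome. Both approaches need a correct model of the clinician's errors. Both also need positivity, so that the dose-response curves can be estimated. Moreover, the choice model is built on the true curves, which the analyst regards as unknown. A clinician who does not know the curves either will adjust her doses as outcomes accumulate, and her doses will concentrate as she improves. Then the choice model fails, and positivity may fail with it.

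Several methods allow the decision maker to learn. \citet{guo} estimate rewards from a demonstrator who is known to run one of two bandit algorithms. \citet{huyuk} and \citet{petriconi} reconstruct a learner's evolving beliefs. \citet{sadek} show that the actions of a general no-regret learner, observed without outcomes, reveal little beyond the best action. \citet{nekipelov} estimate a bidder's value from the no-regret property alone, but they use the payoffs of actions not taken. When only the chosen action's outcome is seen, that approach requires sufficient exploration and access to the exploration probabilities \citep[Section 7.3]{hartline}.

It has been known since \citet{lai} that low regret forces exploration on average. For linear bandits with curved action sets, \citet{banerjee} bound the expected design matrix from below. Their bound for the realized design needs a further condition on the algorithm. The distinction matters here, because the analyst sees one realized sequence of doses and does not know how it was generated.

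This paper asks whether the weight can be recovered when the curves, the clinician's method and her assignment probabilities are all unknown. We assume that her regret would have been small under every member of the model class. Under the shape and outcome conditions of Section 2, we obtain the following answers.
\begin{enumerate}
\item In any convex, totally bounded class, a sufficiently reliable learner reveals her patient-specific weights. The estimator is that of \citet{wang}, with a least squares outcome fit (Theorem \ref{upper}). On average over the curves, no reliability condition is needed (Theorem \ref{average}).
\item In a Gaussian partially linear model, the resulting trade-off between regret, reliability and accuracy is minimax optimal up to constants. It runs from the rate attainable with known curves to complete non-identification (Theorem \ref{sharp}).
\item For Gaussian outcomes without covariates, a bound on expected regret suffices for nonparametric curves. The critical regret is $n^{2/3}$ up to logarithms (Theorem \ref{twothirds}).
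\end{enumerate}

The upper bounds use the change of measure of \citet{lai}, applied simultaneously to many alternatives so that it covers one chosen from the data. The lower bounds use a clinician who checks a prior belief at random doses, as in randomized identity testing \citep{schwartz}. They also draw on the role of unknown designs in \citet{ritov} and on the jointly perturbed designs and regressions of \citet{robins}.

Section 2 gives the model and the estimator, and Section 3 gives the theorems. Section 4 applies them to dose-finding models, and Section 5 discusses limitations. All proofs are in the appendix.

\section{Method}

Patients $i=1,\dots,n$ are treated in sequence. For each we record covariates $X_i$, a dose $A_i\in\mathcal A=[-1,1]$, and outcomes $O_i=(Y_i,Z_i)$, both coded so that larger is better. The unknown mean of $O_i$ is $Q(X_i,A_i)$, where $Q=(Q_Y,Q_Z)$ belongs to a class $\cQ$.

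\begin{assumption}[Sequential ignorability]\label{a:ign}
The law of $X_i$ given the earlier records does not depend on $Q$ or on the clinician's random seed. The dose $A_i$ is a function of the earlier records, $X_i$ and the seed. Neither this function nor the law of the seed depends on $Q$. Given all of these variables, $O_i$ has law $P_{Q(X_i,A_i)}$, where $P_q$ has mean $q$.
\end{assumption}

We call the dosing function and the law of the seed a \emph{policy}. A policy may contain any prior belief about the curves, right or wrong. We write $\PP_Q$ and $\EE_Q$ for probability and expectation when the given policy meets the curves $Q$.

\begin{assumption}[Regular outcomes]\label{a:out}
The laws $P_q$ are mutually absolutely continuous. For some $\Gamma$ and all $q,q'$ and $u\in\mathbb R^2$,
\[
\int\Big(\frac{dP_q}{dP_{q'}}\Big)^2dP_{q'}\le e^{\Gamma|q-q'|^2},\qquad
\int e^{u^T(o-q)}\,dP_q(o)\le e^{\Gamma|u|^2/2}.
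\]
\end{assumption}

This covers Gaussian outcomes, and independent binary outcomes whose means are bounded away from $0$ and $1$.

Let $I\subseteq[0,1]$ be a closed interval, and let $\cW$ be any class of weight functions with values in $I$. The composite outcome for the weight $w$ is
\[
Q_w(x,a)=w(x)Q_Y(x,a)+\{1-w(x)\}Q_Z(x,a).
\]

\begin{assumption}[Trade-off]\label{a:shape}
There are $\mu,L,\kappa>0$ such that every $Q\in\cQ$ is twice continuously differentiable in $a$ and satisfies, for all $x$, $a$, $j\in\{Y,Z\}$ and $u\in I$,
\[
-L\le\partial_a^2Q_j\le-\mu,\qquad \partial_a(Q_Y-Q_Z)\ge\kappa,\qquad
\partial_aQ_u(x,-1)\ge0\ge\partial_aQ_u(x,1).
\]
\end{assumption}

Thus both outcomes have diminishing returns, a larger weight on $Y$ calls for a larger dose, and the optimal dose is a stationary point.

\begin{assumption}[Model class]\label{a:class}
The class $\cQ$ is convex and uniformly bounded. For every $\eta>0$ it contains a finite $\eta$-net in the norm $\sup_{x,a}|Q(x,a)|$. Let $N(\eta)$ be the smallest size of such a net.
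\end{assumption}

For any candidate pair $(w,Q)$, the regret of the recorded doses is
\[
\Reg(w,Q)=\sum_{i=1}^n\Big\{\max_{a}Q_w(X_i,a)-Q_w(X_i,A_i)\Big\}.
\]
The following property is our only behavioral assumption.

\begin{definition}
A policy is an \emph{$(R,\delta)$-learner for $w$} if $\PP_Q\{\Reg(w,Q)>R\}\le\delta$ for every $Q\in\cQ$.
\end{definition}

\begin{remark}
Low regret under the true curves alone is not enough. For $s=\pm1$ and $0<\Delta\le1/4$, consider
\begin{equation}\label{worlds}
Q^s_Y=(\tfrac12+s\Delta)a-\tfrac12a^2,\qquad
Q^s_Z=(-\tfrac12+s\Delta)a-\tfrac12a^2,\qquad w^s=\tfrac12-s\Delta .
\end{equation}
In both cases the composite outcome is $-a^2/2$. A perfect expert gives dose $0$ to everyone, and her records have the same law for $s=1$ and $s=-1$. A learner must in addition be able to notice when her beliefs are wrong.
\end{remark}

Algorithm 1 is the two-step procedure of \citet{wang}, with a specified outcome fit and a growing range for $\beta$. It uses neither $R$ nor $\delta$, and $\beta$ has no behavioral meaning. We measure its error by $\|\hat w-w\|_n^2=n^{-1}\sum_i\{\hat w(X_i)-w(X_i)\}^2$.

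\begin{algorithm}[h]
\caption{Weight estimation from the records of a learner}
\begin{algorithmic}[1]
\State Choose $\eta_n$ with $\log N(\eta_n)\le n\eta_n^2$. Let $\hat Q$ minimize $\sum_i|O_i-Q'(X_i,A_i)|^2$ over $Q'$ in a smallest $\eta_n$-net of $\cQ$.
\State Let $(\hat w,\hat\beta)$ maximize, to within $1$ and over $\cW\times[0,n]$,
\[
\ell(w',\beta)=\sum_{i=1}^n\Big[\beta\hat Q_{w'}(X_i,A_i)-\log\int_{\mathcal A}\exp\{\beta\hat Q_{w'}(X_i,a)\}\,da\Big].
\]
\State Return $\hat w$.
\end{algorithmic}
\end{algorithm}

\section{Theorem}

\begin{theorem}[\textbf{Recovery from any reliable learner}]\label{upper}
Under Assumptions \ref{a:ign}--\ref{a:class}, there are $c\in(0,1]$ and $C$, depending only on $\Gamma,\mu,L,\kappa$, with the following property. Let the policy be an $(R,\delta)$-learner for $w\in\cW$, with $R\ge1$. Let $m\in[1,n]$ and $\eta\ge\eta_n$ satisfy
\begin{equation}\label{cond}
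\log N(\eta)\le m\eta^2\le c\log(1/\delta).
\end{equation}
Then for every $Q\in\cQ$, Algorithm 1 satisfies
\[
\PP_Q\Big\{\|\hat w-w\|_n^2>C\Big(\frac Rm+\eta\Big)\Big\}\le2\delta^{1/4}+2e^{-n\eta^2}.
\]
If also $\log(1/\delta)\le R^2/n$, then $\eta\le R/m$, so the error bound is $2CR/m$.
\end{theorem}

The number $m$ acts as an effective sample size, determined by the clinician's reliability. It can be taken equal to $n$ once $\log(1/\delta)$ exceeds a multiple of the critical entropy $n\eta_n^2$. The complexity of $\cW$ plays no role. The proof does not show that $\hat Q$ is consistent over the whole dose range. It shows that any curves which fit the data must also make the recorded doses look good.

\begin{remark}
Condition \eqref{cond} can be met in every class when the $X_i$ are i.i.d. Fix $\varepsilon>0$, and round the optimal rules for the members of an $\varepsilon$-net to a dose grid of mesh $\varepsilon$. Randomize the first $\varepsilon n$ patients over the grid. Afterwards use the rule with the largest inverse probability weighted value. Sub-Gaussian bounds for finitely many averages show that, for large $n$, this is a $(C\varepsilon n,e^{-c(\varepsilon)n})$-learner. On the other hand, $\eta_n$ can be chosen with $n\eta_n^2=o(n)$.
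\end{remark}

The reliability condition guards against a policy that is tailored to the true curves. It disappears when we average over the curves for a fixed policy.

\begin{theorem}[\textbf{Average-case recovery}]\label{average}
Suppose Assumptions \ref{a:ign} and \ref{a:shape} hold, and the laws $P_q$ are known and have densities with respect to a common measure. Let $\Pi$ be a prior on $\cQ$. In step 1 of Algorithm 1, draw $\hat Q$ from the posterior. If $w\in\cW$ and $\int\EE_Q\Reg(w,Q)\,d\Pi(Q)\le R$ with $R\ge1$, then
\[
\int\EE_Q\|\hat w-w\|_n^2\,d\Pi(Q)\le CR/n,
\]
where $C$ depends only on $\mu,L,\kappa$.
\end{theorem}

We next show that the trade-off in Theorem \ref{upper} cannot be improved in general. Let the $X_i$ be independent and uniform on $[0,1]^p$, let $P_q=N(q,\mathrm{Id}_2)$, and let $\cW$ consist of the constants in $[0,1]$. Let $\mathcal P$ be the class
\[
Q_j(x,a)=c_j(x)+g_ja-\tfrac12a^2,\qquad \|c_j\|_{C^\sigma}\le1,\quad g_Y\in[\tfrac14,\tfrac34],\quad g_Z\in[-\tfrac34,-\tfrac14],
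\]
where $\|\cdot\|_{C^\sigma}$ is the H\"older norm of order $\sigma>0$. Assumptions \ref{a:out}--\ref{a:class} hold. Define
\[
r_n(R,\delta)=\min\Big\{1,\ \frac Rn+\frac R{\{\log(1/\delta)\}^{1+2\sigma/p}}\Big\}.
\]

\begin{theorem}[\textbf{Exact minimax rate}]\label{sharp}
There are positive constants $c_0,c,C$, depending only on $\sigma$ and $p$, such that the following holds. Let $R\le n$ and $\log n\le\log(1/\delta)\le c_0R^2/n$. Take suprema over all $w\in[0,1]$, all $(R,\delta)$-learners for $w$ on $\mathcal P$, and all $Q\in\mathcal P$.
\begin{enumerate}
\item[(i)] Algorithm 1, with $\eta_n$ a suitable multiple of $n^{-\sigma/(2\sigma+p)}$, satisfies
\[
\sup\PP_Q\{|\hat w-w|^2>Cr_n(R,\delta)\}\to0\quad\text{as }n\to\infty.
\]
\item[(ii)] For large $n$, every estimator $\tilde w$ satisfies
\[
\sup\PP_Q\{|\tilde w-w|^2\ge cr_n(R,\delta)\}\ge1/3.
\]
The lower bound $cR/n$ holds even if the estimator is given $Q$.
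\end{enumerate}
\end{theorem}

\begin{remark}
Take $R=n^\alpha$ and $\delta=\exp(-n^\gamma)$, with $\alpha<1$ and $0<\gamma<2\alpha-1$. Uniformly consistent estimation is possible if and only if $\gamma>\alpha p/(2\sigma+p)$. Ignorance of the curves costs nothing in rate if and only if $\gamma\ge p/(2\sigma+p)$. No polynomially small $\delta$ gives consistency.

In the lower bound, the clinician truly randomizes in half of the covariate space. In the other half she chooses her doses according to the baseline prognosis. The records do not show which half is which.
\end{remark}

Without covariates there is much less room to hide, and a bound on expected regret can suffice. Let $P_q=N(q,\mathrm{Id}_2)$. Let $\mathcal S$ be the class of all pairs of curves $(Q_Y(a),Q_Z(a))$ that satisfy Assumption \ref{a:shape} with $\mu=\kappa=1/2$, $L=2$ and $I=[1/4,3/4]$. Fix $\tau\in(0,1/2]$. Call $Q$ \emph{interior} if $Q+(v,v)\in\mathcal S$ for every $C^2$ function $v$ with $|v|,|v'|,|v''|\le\tau$.

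\begin{theorem}[\textbf{The two-thirds threshold}]\label{twothirds}
There are $C_0,c>0$ such that the following holds for large $n$ and $C_0\sqrt{n\log n}\le R\le n$. Take suprema over all $w\in I$, all interior $Q$, and all policies with $\EE_{Q'}\Reg(w,Q')\le R$ for every $Q'\in\mathcal S$.
\begin{enumerate}
\item[(i)] There is an estimator $\hat w$, not depending on $R$, such that for every $\alpha>0$ and some $C=C(\alpha,\tau)$,
\[
\sup\PP_Q\big\{|\hat w-w|>C\,R^{3/2}\sqrt{\log n}\,/n\big\}\le\alpha .
\]
\item[(ii)] Every estimator $\tilde w$ satisfies
\[
\sup\PP_Q\Big\{|\tilde w-w|\ge c\min\Big(1,\frac{R^{3/2}}{n\log n}\Big)\Big\}\ge1/3 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Up to logarithms, every learner with regret $\sqrt n$ reveals her weight at rate $n^{-1/4}$. A learner with regret $(n\log n)^{2/3}$ may hide it, although her regret per patient tends to zero under all curves in $\mathcal S$.
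\end{remark}

\section{Application to Dose-Finding Models}

This section records consequences of Theorem \ref{upper} under Assumptions \ref{a:ign} and \ref{a:out}. We report no simulations or data analysis.

\subsection*{Parametric Outcome Models}
Let $Q_j=\gamma_j^T\psi(x,a)$ for bounded features $\psi$. Let $(\gamma_Y,\gamma_Z)$ range over a compact convex set on which Assumption \ref{a:shape} holds. Then $\log N(\eta)=O(\log(1/\eta))$, so we may take $m=n$ and $\eta=\eta_n\asymp\sqrt{\log n/n}$. Hence $\|\hat w-w\|_n^2=O_p(R/n)$ whenever $C\log n\le\log(1/\delta)\le R^2/n$.

Suppose further that $w(x;\theta)=\mathrm{expit}(x^T\theta)$, as in \citet{wang}, with $x$ and $\theta$ bounded. If the smallest eigenvalue of $n^{-1}\sum_iX_iX_i^T$ is bounded below, the mean value theorem gives $|\hat\theta-\theta|^2=O_p(R/n)$.

\subsection*{Patient-Specific Curves and Weights}
Let $Q_j(x,a)=c_j(x)+g_j(x)a-h_j(x)a^2/2$. Let all coefficient functions lie in a H\"older ball of order $\sigma$ on $[0,1]^p$, subject to Assumption \ref{a:shape}. This class is convex and has $\log N(\eta)=O(\eta^{-p/\sigma})$. The proof of Theorem \ref{sharp}(i) therefore applies unchanged. It gives $\|\hat w-w\|_n^2=O_p\{r_n(R,\delta)\}$ in the same range of $(R,\delta)$, for an arbitrary weight function $w(x)$.

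\subsection*{Transfer to a New Treatment}
Suppose a new treatment has known curves $\tilde Q$ that satisfy Assumption \ref{a:shape} and $\partial_a(\tilde Q_Y-\tilde Q_Z)\le L'$. At the dose maximizing $\tilde Q_{\hat w}$, the slope of $\tilde Q_w$ is at most $L'|\hat w-w|$ in absolute value. By \eqref{gap} below, dosing according to $\hat w$ loses at most $L'^2\|\hat w-w\|_n^2/(2\mu)$ in mean composite outcome over the recorded covariate values.

\section{Discussion}

To learn a weight, the analyst needs to know what nearby doses would have done. Positivity is one way to secure this information. Our results show that a clinician's reliable ability to learn is another, and they quantify the reliability required. The two sets of assumptions are not nested: a clinician who follows a fixed exponential choice model need not be a learner.

Several restrictions remain. We assume ignorability, and we need the records of the whole period covered by the regret guarantee. Like a choice model, the guarantee is an assumption about the clinician, and it concerns curves that did not occur. The error in Theorem \ref{upper} is measured at the observed covariates, and we do not claim to improve on the clinician's own doses.

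The lower bounds are proved for $\mathcal P$ and $\mathcal S$. They do not pass automatically to larger classes, because enlarging the class also strengthens the assumption on the learner. In particular, the exact rate for the patient-specific curves of Section 4 is open. So are the logarithmic factors in Theorem \ref{twothirds}.

\section{Appendix}

Constants $c$ and $C$ may change from line to line. Let $f=Q_u(x,\cdot)$ with $u\in I$, and let $a^*$ be its maximizer. Assumption \ref{a:shape} gives $f'(a^*)=0$. Integrating $f'$ between $a$ and $a^*$ yields
\begin{equation}\label{gap}
\max\Big\{\frac{\mu}{2}(a-a^*)^2,\frac{f'(a)^2}{2L}\Big\}\le f(a^*)-f(a)\le
\min\Big\{\frac L2(a-a^*)^2,\frac{f'(a)^2}{2\mu}\Big\}.
\end{equation}
Put $S(w,Q)=\sum_i\{\partial_aQ_w(X_i,A_i)\}^2$. Then $S/(2L)\le\Reg\le S/(2\mu)$, and $\sqrt{S(w,\cdot)}$ is a seminorm. For the true $Q$, put $D(Q')=\sum_i|(Q'-Q)(X_i,A_i)|^2$ and $\epsilon_i=O_i-Q(X_i,A_i)$.

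\begin{lemma}[Pseudo-likelihood and fitted regret]\label{pl}
For any doses, any $\hat Q\in\cQ$ and any $w\in\cW$, step 2 of Algorithm 1 gives $\|\hat w-w\|_n^2\le C\{\Reg(w,\hat Q)+1\}/n$, where $C$ depends only on $\mu,L,\kappa$.
\end{lemma}

\begin{proof}
Write $\ell(w',\beta)=-\beta\Reg(w',\hat Q)-\sum_i\log J_i$, where
\[
J_i=\int_{\mathcal A}\exp\big[-\beta\{\max_b\hat Q_{w'}(X_i,b)-\hat Q_{w'}(X_i,a)\}\big]da .
\]
By \eqref{gap}, $J_i\le\min\{2,\sqrt{2\pi/(\beta\mu)}\}\le C(1+\beta)^{-1/2}$. Integrating only over an interval of length $(1+\beta)^{-1/2}$ next to the maximizer gives $J_i\ge e^{-L/2}(1+\beta)^{-1/2}$.

Let $\rho(w')=\{\Reg(w',\hat Q)+1\}/n$, which lies in $[1/n,2L+1]$. Uniformly in $w'$ and $\beta\in[0,n]$,
\[
n^{-1}\ell(w',\beta)=-(1+\beta)\rho(w')+\tfrac12\log(1+\beta)+O(1).
\]
Since $\frac12\log y-y$ is bounded above, this is at most $-\frac12\log\rho(w')+C$. At $\beta=1/\rho(w')$ it is at least $-\frac12\log\rho(w')-C$. Comparing $\hat w$ with $w$ gives $\rho(\hat w)\le C\rho(w)$.

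Finally, $\partial_a\hat Q_{\hat w}-\partial_a\hat Q_w=(\hat w-w)\,\partial_a(\hat Q_Y-\hat Q_Z)$. Hence
\[
\kappa^2n\|\hat w-w\|_n^2\le2S(\hat w,\hat Q)+2S(w,\hat Q)\le4Ln\{\rho(\hat w)+\rho(w)\}.\qedhere
\]
\end{proof}

The next two lemmas are standard; for the first, compare \citet{russo}.

\begin{lemma}[In-sample fit]\label{fit}
For $\eta\ge\eta_n$, $\PP_Q\{D(\hat Q)>(3+32\Gamma)n\eta^2\}\le2e^{-n\eta^2}$.
\end{lemma}

\begin{proof}
Let $G(Q')=\sum_i\epsilon_i^T(Q'-Q)(X_i,A_i)$. By Assumption \ref{a:out} and successive conditioning, $\EE_Q\exp\{uG(Q')-u^2\Gamma D(Q')/2\}\le1$. Take $u=\pm1/(2\Gamma)$ and apply Markov's inequality and a union bound. With probability at least $1-2N(\eta_n)e^{-2n\eta^2}\ge1-2e^{-n\eta^2}$,
\[
|G(Q')|\le D(Q')/4+4\Gamma n\eta^2\quad\text{for all $Q'$ in the net.}
\]
The estimate $\hat Q$ minimizes $D-2G$ over the net, and some net point has $D\le n\eta^2$. Therefore $D(\hat Q)/2-8\Gamma n\eta^2\le\frac32n\eta^2+8\Gamma n\eta^2$.
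\end{proof}

\begin{lemma}[Change of measure]\label{change}
If $Q'\in\cQ$ and $E\subseteq\{D(Q')\le K\}$, then $\PP_Q(E)\le\{\PP_{Q'}(E)\,e^{\Gamma K}\}^{1/2}$.
\end{lemma}

\begin{proof}
By Assumption \ref{a:ign}, $\Lambda=d\PP_Q/d\PP_{Q'}$ is the product of the likelihood ratios of the outcomes. Assumption \ref{a:out} and successive conditioning give $\EE_{Q'}[\Lambda^2e^{-\Gamma D(Q')}]\le1$. Apply the Cauchy--Schwarz inequality to $\PP_Q(E)=\EE_{Q'}[\Lambda1_E]$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
Put $t=\sqrt{m/n}$, $K=8+64\Gamma$ and $c=1/(4+2\Gamma K)$. Fix an $\eta$-net $\mathcal N\subseteq\cQ$ of size $N(\eta)$.

\emph{1. Shrunken alternatives.} For $Q'\in\mathcal N$, let $Q'_{(t)}=Q+t(Q'-Q)$. This is a nonrandom member of $\cQ$, by convexity. Define
\[
E(Q')=\{D(Q')\le Kn\eta^2,\ \Reg(w,Q'_{(t)})>R\}.
\]
On this event $D(Q'_{(t)})=t^2D(Q')\le Km\eta^2$. Under $Q'_{(t)}$ the event has probability at most $\delta$, because the policy is a learner. Lemma \ref{change} and \eqref{cond} give
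\[
\sum_{Q'\in\mathcal N}\PP_Q\{E(Q')\}\le\delta^{1/2}\exp\{(1+\Gamma K/2)m\eta^2\}\le\delta^{1/4}.
\]

\emph{2. Regret under the fitted curves.} Outside an event of probability $\delta^{1/4}+\delta+2e^{-n\eta^2}$, no $E(Q')$ occurs, $\Reg(w,Q)\le R$, and the bound of Lemma \ref{fit} holds. Choose $Q'\in\mathcal N$ within $\eta$ of $\hat Q$. Then $D(Q')\le2D(\hat Q)+2n\eta^2\le Kn\eta^2$, so $\Reg(w,Q'_{(t)})\le R$. Since $tQ'=Q'_{(t)}-(1-t)Q$,
\[
t\sqrt{S(w,Q')}\le\sqrt{S(w,Q'_{(t)})}+\sqrt{S(w,Q)}\le2\sqrt{2LR}.
\]
It follows that
\[
\Reg(w,\hat Q)\le\Reg(w,Q')+2n\eta\le\frac{4L}{\mu}\,\frac{nR}{m}+2n\eta .
\]
Lemma \ref{pl} now gives the error bound. If $\log(1/\delta)\le R^2/n$, then \eqref{cond} gives $m\eta^2\le R^2/m$, which is the last claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{average}}]
The factors of the likelihood that involve the policy and the covariates do not depend on $Q$. The posterior can therefore be computed without knowing them. We use the posterior sampling identity of \citet{russo}: when $Q\sim\Pi$, the pairs $(\text{data},Q)$ and $(\text{data},\hat Q)$ have the same law. Hence $\Reg(w,\hat Q)$ has mean at most $R$, and Lemma \ref{pl} applies.
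\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}}]
\emph{Part (i).} A H\"older ball of order $\sigma$ on $[0,1]^p$ has sup-norm entropy $O(\eta^{-p/\sigma})$ \citep[Theorem 2.7.1]{vdv}, and hence so does $\mathcal P$. For a large constant $C_1$, the choice $\eta=C_1m^{-\sigma/(2\sigma+p)}$ gives
\[
\log N(\eta)\le m\eta^2=C_1^2m^{p/(2\sigma+p)} .
\]
Let $\eta_n$ be its value at $m=n$. Then \eqref{cond} holds with $m=\min[n,c\{\log(1/\delta)\}^{1+2\sigma/p}]$ for a small $c$, and $m\ge1$ for large $n$. Theorem \ref{upper}, with $c_0\le1$, and the trivial bound $|\hat w-w|\le1$ give the claim.

\emph{Part (ii).} For a weight $w$ and curves $Q\in\mathcal P$, write
\[
U_i=wY_i+(1-w)Z_i,\qquad c_w=wc_Y+(1-w)c_Z,\qquad \lambda=wg_Y+(1-w)g_Z .
\]
Then $U_i=c_w(X_i)+\lambda A_i-A_i^2/2$ plus normal noise of variance at most $1$. The regret of patient $i$ is $(A_i-\lambda)^2/2$.

\emph{1. A fallback policy.} Give the next $k=\lfloor R/16\rfloor$ patients independent uniform doses in $\{-1,1\}$. This costs at most $R/8$. Let $\hat\lambda$ be the average of $A_iU_i$ over these patients. Give all later patients the projection of $\hat\lambda$ on $\mathcal A$. The terms $A_iU_i$ have mean $\lambda$ and are sub-Gaussian with variance proxy $4$. For small $c_0$,
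\[
\PP_Q\{n(\hat\lambda-\lambda)^2/2>R/8\}\le2e^{-kR/(32n)}\le\delta/2 .
\]
Whenever it is started, this policy therefore adds regret at most $R/4$, with conditional probability at least $1-\delta/2$.

\emph{2. The term $R/n$.} Run the fallback from the start for $w=1/2$, and let $w'=1/2+\frac13\sqrt{R/n}$. The two optimal doses differ by at most $\frac32|w-w'|$. Thus $\Reg(w',Q)\le2\Reg(w,Q)+R/4$, and the same policy is an $(R,\delta)$-learner for both weights. No estimator can tell them apart, even when given $Q$.

\emph{3. A family of policies.} Let $J=\lceil\{32\log(4/\delta)\}^{1/p}\rceil$ and $M=J^p$. Then $M\asymp\log(1/\delta)$ and $M\ge\log n$. Fix a smooth nonzero $\phi$ with $0\le\phi\le1$, supported in $(0,1)^p$, and put $\gamma=\int\phi^2$. Let $\phi_1,\dots,\phi_M$ be its rescaled copies on the cubes of side $1/J$. There is $B=B(\sigma,p)$ such that $\|\sum_lz_l\phi_l\|_{C^\sigma}\le BJ^\sigma$ whenever all $|z_l|\le2$. Set
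\[
h^2=\frac{4\cdot128^2M}{\gamma^2R},\qquad \Delta=\min\Big\{\frac14,\frac1{BJ^\sigma h}\Big\}.
\]
For small $c_0$ we have $nh^2\le R/4$, so $h\le1/2$. Also $\Delta^2\ge c\min\{1,RM^{-1-2\sigma/p}\}$.

For $s=\pm1$ and $z\in\{-2,0,2\}^M$, let $c^z=\Delta h\sum_lz_l\phi_l$. Let $Q^{s,z}\in\mathcal P$ be the curves \eqref{worlds} with $c^z$ added to both outcomes. We define a policy $\pi^{s,z}$ for the weight $w^s$. Let $F=\{l:z_l=0\}$. If $|F|<M/4$, use the fallback. Otherwise draw independent uniform signs $\xi_l$ for $l\in F$, and put $\xi_l=-sz_l/2$ for $l\notin F$. Give the doses
\[
A_i=h\sum_l\xi_l\phi_l(X_i),
\]
and compute the residuals $e_i=U_i-c^z(X_i)+A_i^2/2$. Switch to the fallback after the first $k$ at which
\[
T_k=\sum_l\Big|\sum_{i\le k}\phi_l(X_i)e_i\Big|>3\sqrt{kM}.
\]

\emph{4. Each $\pi^{s,z}$ is a learner.} Assume $|F|\ge M/4$ and fix any $Q\in\mathcal P$. We analyze the process in which the switch is never made; it agrees with the actual process up to the switch. We have
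\[
T_k=\max_{u\in\{\pm1\}^M}\sum_{i\le k}V_i(u),\qquad V_i(u)=\sum_lu_l\phi_l(X_i)e_i .
\]
Given $\xi$, the $V_i(u)$ are i.i.d. Each is a variable bounded by $3$ plus a conditionally normal variable of variance at most $1$. Hence they are sub-Gaussian with variance proxy $10$. Their mean is
\[
\sum_lu_l\big(f_l+\lambda h\gamma\xi_l/M\big),\qquad f_l=\int(c_w-c^z)\phi_l .
\]
Suppose $\lambda\ne0$. Independently for $l\in F$, the event $\lambda\xi_lf_l\ge0$ has probability at least $1/2$. By Hoeffding's inequality it occurs for at least $M/16$ indices, except with probability $e^{-M/32}$. In that case, taking $u_l$ to be the sign of the $l$th bracket makes the mean at least $|\lambda|h\gamma/16$.

Let $k^*=\lceil128^2M/(\gamma\lambda h)^2\rceil$. If $k^*\le n$, then $\sum_{i\le k^*}V_i(u)$ has mean at least $8\sqrt{k^*M}$. It exceeds $3\sqrt{k^*M}$ except with probability $e^{-25M/20}\le e^{-M}$. So, whether or not $k^*\le n$, the regret before the switch is at most
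\[
\lambda^2k^*+nh^2\le R/4+1+R/4,
\]
except with probability $e^{-M/32}+e^{-M}\le\delta/2$. If $\lambda=0$, it is at most $nh^2$. Adding step 1 shows that $\pi^{s,z}$ is an $(R,\delta)$-learner for $w^s$.

\emph{5. The two weights are indistinguishable.} Under $Q^{s,z}$ the residuals are pure noise. The test therefore triggers a switch with probability at most $n2^Me^{-9M/2}\le e^{-M}$.

Draw $b,\xi\in\{\pm1\}^M$ independently and uniformly, and set $z=b-s\xi$. Given $z$, the law of $\xi$ is exactly the one used by $\pi^{s,z}$. Also $\PP(|F|<M/4)\le e^{-M/8}$. As long as the fallback is not used, the two outcome means under $Q^{s,z}$ are
\[
\Delta h\sum_lb_l\phi_l(X_i)\pm\tfrac12A_i-\tfrac12A_i^2 .
\]
Neither these means nor the doses depend on $s$. For each $s$, the mixture over $z$ of the data laws of $(\pi^{s,z},Q^{s,z})$ is thus within $2e^{-M/8}$ in total variation of one common law. The two weights differ by $2\Delta$. Any estimator therefore errs by at least $\Delta$ with probability at least $1/2-2e^{-M/8}\ge1/3$, for some $(s,z)$. Together with step 2, this proves (ii).
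\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{twothirds}}]
\emph{Part (i).} For an interval $W$, let $\bar A_W$ be the mean of the doses in $W$, and let $S_W=\sum_{A_i\in W}(A_i-\bar A_W)^2$. Consider the intervals with endpoints in the grid $n^{-1}\mathbb Z\cap\mathcal A$ that contain the overall mean dose $\bar A$ and have $S_W\ge1$. Choose one that minimizes $|W|+\sqrt{\log n/S_W}$. Let $\hat g_Y,\hat g_Z$ be the least squares slopes of the outcomes on dose within it. Let $\hat w$ minimize $|u\hat g_Y+(1-u)\hat g_Z|$ over $u\in I$. If there is no such interval, put $\hat w=1/2$.

\emph{1. The realized doses are spread out.} Let $a^*$ maximize $Q_w$, and put $\rho^2=6R/(\mu\alpha n)$. By \eqref{gap} and Markov's inequality, the event
\[
G=\Big\{\sum_i(A_i-a^*)^2\le n\rho^2\Big\}
\]
has $\PP_Q$-probability at least $1-\alpha/3$. Let $h=KR^{3/2}/n$, with $K$ large depending on $\alpha$ and $\tau$. Since $R\ge\sqrt n$, we have $h\ge K\sqrt{R/n}$, so $h/\rho$ is as large as we wish. We may assume $h\le1$, since otherwise the claim is trivial.

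Fix a $C^2$ function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $|z-a^*|\le2\rho$, define
\[
v_z(a)=c_1h\,(a-z)\,\chi\{(a-a^*)/h\}.
\]
For a small $c_1=c_1(\tau)\le1$, the function $v_z$ and its first two derivatives are bounded by $\tau$. Hence $Q^{\pm z}=Q\pm(v_z,v_z)$ belongs to $\mathcal S$.

On $G$, at least $3n/4$ doses lie within $2\rho$ of $a^*$. At these doses $|(Q_w\pm v_z)'|\ge c_1h-2L\rho\ge c_1h/2$. By \eqref{gap}, $\Reg(w,Q^{\pm z})\ge cnh^2$ on $G$. The regret guarantee then gives $\PP_{Q^{\pm z}}(G)\le CR/(nh^2)$.

Let $E_z=G\cap\{\sum_iv_z(A_i)^2\le2\}$. The average of the two likelihood ratios $d\PP_{Q^{\pm z}}/d\PP_Q$ is
\[
\cosh\Big\{\sum_iv_z(A_i)(\epsilon_{iY}+\epsilon_{iZ})\Big\}\exp\Big\{-\sum_iv_z(A_i)^2\Big\},
\]
which is at least $e^{-2}$ on $E_z$. Consequently $\PP_Q(E_z)\le CR/(nh^2)$.

Let $W_0=[a^*-2h,a^*+2h]$. On $G$ we have $|\bar A_{W_0}-a^*|\le2\rho$, and
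\[
\sum_iv_z(A_i)^2\le h^2\{S_{W_0}+n(\bar A_{W_0}-z)^2\}.
\]
Take a grid of at most $4\rho h\sqrt n+2$ values of $z$ with mesh at most $1/(h\sqrt n)$. The event $G\cap\{S_{W_0}\le h^{-2}\}$ is contained in the union of the corresponding $E_z$. Its probability is at most
\[
C(\rho h\sqrt n+1)\frac{R}{nh^2}\le C\Big(\frac1{K\sqrt\alpha}+\frac1{K^2}\Big)\le\frac\alpha3 .
\]
On $G\cap\{S_{W_0}>h^{-2}\}$, the smallest grid interval containing $W_0\cap\mathcal A$ is admissible. It has length at most $6h$ and $S_W>h^{-2}$. The selected interval therefore satisfies $|W|+\sqrt{\log n/S_W}\le Ch\sqrt{\log n}$.

\emph{2. Slope estimation.} For a grid interval $W$, a grid point $z$ and an outcome $j$, put
\[
H=\sum_{A_i\in W}(A_i-z)\epsilon_{ij},\qquad V=\sum_{A_i\in W}(A_i-z)^2\le4n .
\]
Integrate the identity $\EE_Qe^{uH-u^2V/2}=1$ against a standard normal $u$, as in \citet{pena}. This gives $\EE_Q[(1+V)^{-1/2}e^{H^2/(2+2V)}]=1$. There are $O(n^3)$ choices of $(W,z,j)$. With probability tending to one, all of them satisfy $H^2\le10(1+V)\log n$, and $n^{-1}\sum_i|\epsilon_{ij}|\le1$ for both $j$. Taking $z$ within $1/n$ of $\bar A_W$ shows that the noise in $\hat g_j$ is at most $C\sqrt{\log n/S_W}$ whenever $S_W\ge1$.

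The noiseless slope is a weighted average of difference quotients of $Q_j$ in $W$. It therefore lies within $L|W|$ of $Q_j'(\bar A)$. Also $|\bar A-a^*|\le\rho$ on $G$. Thus, with probability at least $1-\alpha$ for large $n$,
\[
\varepsilon:=\max_j|\hat g_j-Q_j'(a^*)|\le Ch\sqrt{\log n}.
\]
Since $Q_w'(a^*)=0$, the definition of $\hat w$ gives $\kappa|\hat w-w|\le|Q_{\hat w}'(a^*)|\le2\varepsilon$. The finitely many remaining $n$ are covered by increasing $C$.

\emph{Part (ii).} Again write $U_i=wY_i+(1-w)Z_i$.

\emph{1. A fallback policy.} We use the scheme of \citet{kw}. Let $h=(\log n/n)^{1/4}$, and let $\hat a$ maximize $Q_w$ on $[-1+h,1-h]$. Treat patients in pairs at doses $a_k\pm h$, starting from $a_1=0$. Let $\hat g_k$ be the difference of their values of $U$, divided by $2h$. Its bias for $Q_w'(a_k)$ is at most $Lh$, and its second moment is at most $C/h^2$. Let $a_{k+1}$ be the projection of $a_k+\gamma_k\hat g_k$ on $[-1+h,1-h]$, where $\gamma_k=2/(\mu k)$.

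Put $d_k=\EE(a_k-\hat a)^2$. Since $Q_w'(a_k)(a_k-\hat a)\le-\mu(a_k-\hat a)^2$,
\[
d_{k+1}\le(1-\mu\gamma_k)d_k+C\gamma_kh^2+C\gamma_k^2/h^2 .
\]
Dividing by $\gamma_k$ and summing by parts gives $\frac\mu2\sum_kd_k\le C(nh^2+h^{-2}\log n)$. The point $\hat a$ is within $h$ of the optimal dose. By \eqref{gap}, the expected regret is at most $C\sqrt{n\log n}$, uniformly on $\mathcal S$.

\emph{2. Checking a belief at a random dose.} Put
\[
\rho=\tfrac1{16}\sqrt{R/n},\qquad \nu=\frac{C_1\log n}{\rho R},\qquad \Delta=\tfrac1{10}\min\Big\{1,\frac1{\nu\sqrt n}\Big\}.
\]
We choose $C_1$ large, and then $C_0$ large enough that $\nu\le\rho$. Note that $\Delta\ge c\min\{1,R^{3/2}/(n\log n)\}$. For $z\in\mathbb R$, let $Q^{s,z}$ be the curves \eqref{worlds} with $z$ added to both outcomes. These curves are interior, and $w^s\in I$.

The policy $\pi^{s,z}$ for the weight $w=w^s$ draws $\zeta$ uniformly from $[-\rho,\rho]$. It alternates between the doses $\zeta+\nu$ and $\zeta-\nu$, and sums the residuals $U_i-z+A_i^2/2$ separately at each dose. It switches to the fallback when a sum of $k$ residuals exceeds $3\sqrt{k\log n}$ in absolute value. Except with probability $n^{-2}$, none of the corresponding sums of noise terms crosses this boundary. The exceptional event adds $O(1)$ to the expected regret.

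Fix any $Q\in\mathcal S$. The mean residual at dose $a$ is $v(a)=Q_w(a)-z+a^2/2$, and $|v''|\le1$. Put $\lambda=v'(0)$, so that $|\lambda|\le2$. By \eqref{gap}, the regret per patient before the switch is at most $(|\lambda|+4\rho)^2$. If $|\lambda|\le4\rho$, the total before the switch is at most $64n\rho^2=R/4$.

Otherwise $|v'|\ge|\lambda|/2$ on $[-2\rho,2\rho]$. Let $a_0$ minimize $|v|$ on this interval. Then $|v(a)|\ge|\lambda||a-a_0|/2$ there, so one of the two doses has $|v|\ge|\lambda|(|\zeta-a_0|+\nu)/2$. Outside the exceptional event, the switch occurs within
\[
2+\frac{288\log n}{\lambda^2(|\zeta-a_0|+\nu)^2}
\]
patients, each of whom has regret at most $4\lambda^2$. Averaging over $\zeta$ bounds the expected regret before the switch by
\[
C+\frac{C\log n}{\rho\nu}=C+\frac{CR}{C_1}.
\]
Adding step 1, the expected regret is at most $R$ for large $C_1$ and $C_0$.

\emph{3. The two weights are indistinguishable.} Under $Q^{s,z}$, a switch has probability at most $n^{-2}$. Draw $z\sim N(0,1)$ and put $b=z+s\Delta\zeta$, so that $b\mid\zeta\sim N(s\Delta\zeta,1)$. In the process without switching, the two outcome means are
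\[
b\pm\tfrac12A_i-\tfrac12A_i^2+s\Delta(A_i-\zeta).
\]
The Kullback--Leibler divergence between the laws of $(\zeta,b,\text{data})$ for $s=1$ and $s=-1$ is at most $2\Delta^2\rho^2+4n\Delta^2\nu^2\le0.06$. By Pinsker's inequality, the two mixtures of actual data laws are within $0.18+2n^{-2}$ in total variation. The two weights differ by $2\Delta$. Any estimator therefore errs by at least $\Delta$ with probability at least $1/3$, for some $(s,z)$.
\end{proof}

\end{document}
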